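\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\MC}{\ensuremath{\textsc{MC}}}
\newcommand{\QCSP}{\ensuremath{\textsc{QCSP}}}
\newcommand{\NP}{\ensuremath{\mathsf{NP}}}
\newcommand{\NL}{\ensuremath{\mathsf{NL}}}
\newcommand{\coNP}{\ensuremath{\mathsf{co\mbox{-}NP}}}
\newcommand{\Logspace}{\ensuremath{\mathsf{Logspace}}}
\newcommand{\Pspace}{\ensuremath{\mathsf{Pspace}}}
\newcommand{\Pitwo}{\ensuremath{\Pi_2^{\mathsf{P}}}}
\newcommand{\tuple}[1]{\mathbf{#1}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{examples}{Examples}

\begin{document}

\title{\Large\bf Model Checking Positive Equality-free FO:\\
$\forall$-canons and the Boundary of Pspace-completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}
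\maketitle

\begin{abstract}
We give a decidable condition on the polymorphisms of a finite structure $B$, the existence of a \emph{canon chain}, such that the quantified constraint satisfaction problem $\QCSP(B)$ is in \Pitwo\ when it holds and is \Pspace-complete when it fails. This is an algebraic form of Zhuk's dichotomy, on whose relational form the proof rests. We apply it in two ways. Firstly, for positive equality-free sentences in clausal form, each finite structure has at most one clause width at which model checking is other than in \Logspace, \NP-complete or \Pspace-complete; at that width every non-trivial \QCSP\ can occur. Secondly, we prove a homotopical hardness theorem for connected graphs that have a self-loop and whose unlooped vertices induce a bipartite graph. For those without cycles of length three or four, this gives a dichotomy between \Logspace\ and \Pspace-complete. For reflexive tournaments we obtain a dichotomy between \NL\ and \Pspace-complete.
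\end{abstract}

\section{Introduction}

Fix a finite relational structure $B$. Its \emph{model checking problem} for a fragment of first-order logic asks which sentences of the fragment are true in $B$. The fragment built from $\exists,\forall,\wedge$ gives the \emph{quantified constraint satisfaction problem} $\QCSP(B)$. Adding $\vee$ gives \emph{positive equality-free} logic, whose problem we denote $\MC(B)$.

Martin \cite{Martin08} classified $\MC(B)$ for boolean structures and for digraphs of size three. His boolean criterion is the presence of a \emph{$\forall$-canon}, an element to which all universal variables may be set. With one, the problem is easy; without one, it is \Pspace-complete. Madelaine and Martin \cite{MM18} later proved that $\MC(B)$ is always in \Logspace, \NP-complete, \coNP-complete or \Pspace-complete (see also \cite{Diret}).

No comparable criterion has been available for the \QCSP. Its complexity is determined by the surjective polymorphisms of $B$ \cite{BBCJK}, and a central aim has been to say which polymorphisms prevent \Pspace-hardness. Chen's conjectured answer was refuted by Zhuk and Martin \cite{Monsters}. Zhuk \cite{Zhuk} then proved that every $\QCSP(B)$ is in \Pitwo\ or is \Pspace-complete. He described the hard cases by the definability of certain relations, and remarked that he knew of no nice characterisation in terms of polymorphisms \cite[Section 2.3]{Zhuk}.

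We supply such a characterisation in Section~\ref{sec:conj}, for all finite structures, with or without constants. The idea is to attach $\forall$-canons to the coordinates of polymorphisms. The problem is in \Pitwo\ if the variables of some surjective polymorphism can be exchanged for fresh ones, one occurrence at a time, through coordinates that have $\forall$-canons. Otherwise it is \Pspace-complete. Both complexity bounds come from Zhuk's theorem. What is new is the criterion, its decidability, and the classifications that follow from it.

Section~\ref{sec:width} treats the problems between $\QCSP(B)$ and $\MC(B)$ in which clauses have at most $k$ atoms. As $k$ grows, the complexity passes from \Logspace\ to that of $\MC(B)$, if it leaves \Logspace\ at all, with at most one intermediate step.

Section~\ref{sec:graphs} turns to digraphs with self-loops. Dichotomies between \NL\ and \NP-hard are known for the \QCSP\ of partially reflexive forests \cite{Forests}, partially reflexive cycles \cite{Cycles} and reflexive tournaments \cite{Tournaments}; for paths, the hard cases are known to be \Pspace-complete \cite{Forests}. We obtain dichotomies with \Pspace-complete as the hard side for all reflexive tournaments, and for a class of graphs containing every tree with a self-loop and every cycle of length at least five with a self-loop.

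\section{Preliminaries}

Structures are finite and have finite relational signature, and we write $B$ also for the universe of $B$. Sentences are prenex. All the problems we consider are in \Pspace, so only hardness needs proof. In the \QCSP\ we use equality atoms freely, since they can be removed by substitution. They never occur inside a disjunction.

A \emph{polymorphism} of $B$ is a homomorphism $f:B^n\to B$. If $\pi$ assigns a variable to each coordinate of $f$, then $f^\pi:=f(\pi(1),\ldots,\pi(n))$ is a \emph{minor} of $f$; variables may be repeated or unused. A relation is \emph{q-definable} if it is defined by a formula built from atoms with $\exists,\forall,\wedge$. Surjective polymorphisms preserve q-definable relations, and the \QCSP\ over finitely many q-definable relations reduces to $\QCSP(B)$ \cite{BBCJK}.

An $n$-ary operation is represented in a formula by its table, a tuple of $|B|^n$ variables. The statement ``$f$ is a polymorphism'' is then a conjunction of atoms, and ``$g=f^\pi$'' is a conjunction of equalities (compare \cite{BBKO}). Throughout, $Z$ denotes the set of all maps $B\to B$, which we also regard as tuples of length $|B|$.

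\section{Conjunctive Sentences}
\label{sec:conj}

An element $u$ is a \emph{$\forall$-canon of $f$ at coordinate $i$} if $f$ is still surjective when its $i$th argument is fixed to $u$. This extends the notion in \cite{Martin08}. If every element dominates $u$, then the operation with $f(u,b)=b$, and $f(a,b)=a$ for $a\neq u$, is a polymorphism with $\forall$-canon $u$ at its first coordinate.

Consider polymorphisms in the variables $\tuple{x}=(x_1,\ldots,x_m)$ and $\tuple{y}=(y_1,\ldots,y_m)$. Two of them are \emph{neighbours} if they have the form
\[
f(x_i,v_2,\ldots,v_n)\qquad\mbox{and}\qquad f(y_i,v_2,\ldots,v_n),
\]
where $f$ is a polymorphism with a $\forall$-canon at its first coordinate and $v_2,\ldots,v_n$ are among $\tuple{x},\tuple{y}$. A \emph{canon chain} is a sequence
\[
d(\tuple{x})=g_0,\ g_1,\ \ldots,\ g_s=d(\tuple{y})
\]
in which consecutive terms are neighbours and $d$ is a surjective polymorphism. Note that every term satisfies $g_j(\tuple{x},\tuple{x})=d(\tuple{x})$, and so is surjective.

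\begin{theorem}[Dichotomy]
\label{thm:main}
Let $B$ be a finite structure. If $B$ has a canon chain then $\QCSP(B)$ is in \Pitwo, and if it has none then $\QCSP(B)$ is \Pspace-complete. It is decidable whether $B$ has a canon chain.
\end{theorem}

\noindent The three assertions are proved in Propositions~\ref{prop:easy} and \ref{prop:hard} and Lemma~\ref{lem:decide}.

\begin{examples}
Take $m=1$ and $d(x)=x$. A Mal'tsev polymorphism $p$ has every element as a $\forall$-canon at its middle coordinate, and gives the chain $x=p(x,y,y)$, $p(x,x,y)=y$. A semilattice polymorphism with a unit gives the chain $x,\ x\wedge y,\ y$. On the other hand, each polymorphism of the clique $K_3$ depends on just one coordinate, and has no $\forall$-canon there. Neighbours are therefore equal, and $K_3$ has no canon chain.
\end{examples}

\noindent Operations with a common $\forall$-canon at \emph{every} coordinate are familiar from Chen's collapsibility \cite{Chen}. The shape of our condition recalls the path between the two projections in \cite{LLT}.

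We next state Zhuk's theorem. A \emph{mighty tuple} on a set $A$ consists of relations
\[
\Delta(z,\delta),\quad D(z,\delta,a),\quad C_0(z,\delta,a),\quad C_1(z,\delta,a),\quad Q(z,\delta,\alpha,a,a').
\]
Here $a,a'$ are elements, $z$ is a tuple of length $|A|$, $\delta$ is a tuple and $\alpha$ is a non-empty tuple. Once $z$ and $\delta$ are fixed, we read $D,C_0,C_1$ as sets and $Q^\alpha$ as a binary relation. The requirements are as follows.
\begin{itemize}
\item[(M1)] For every $z$ there is a $\delta$ with $\Delta(z,\delta)$.
\item[(M2)] Whenever $\Delta(z,\delta)$ holds, every $Q^\alpha$ is an equivalence relation on $D$, it is $D\times D$ if $\alpha$ is a constant tuple, and $C_0$ and $C_1$ are classes of $\bigcap_\alpha Q^\alpha$.
\item[(M3)] There is a $z$ such that $C_0\neq C_1$ for every $\delta$ with $\Delta(z,\delta)$.
\end{itemize}

\begin{theorem}[{Zhuk \cite[Theorems 4, 6 and 14]{Zhuk}}]
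\label{thm:zhuk}
If a mighty tuple is q-definable in a finite structure $A$, then $\QCSP(A)$ is \Pspace-hard. Otherwise $\QCSP(A)$ is in \Pitwo.
\end{theorem}

\noindent (Zhuk's Theorem 6 assumes $\Pitwo\neq\Pspace$. If the classes coincide, the second assertion is trivial.)

\begin{proposition}
\label{prop:easy}
If $B$ has a canon chain, then $\QCSP(B)$ is in \Pitwo.
\end{proposition}
\begin{proof}
Suppose that a mighty tuple is q-definable, and let $z^*$ be as in (M3). Since $d$ is surjective, $z^*=d(z^1,\ldots,z^m)$ for some tuples $z^i$. Choose $\delta^i$ with $\Delta(z^i,\delta^i)$, and choose $b_i\in C_0$ and $c_i\in C_1$ for the parameters $(z^i,\delta^i)$. Put $\delta^*:=d(\delta^1,\ldots,\delta^m)$. Then $\Delta(z^*,\delta^*)$ holds, and for these parameters $d(\tuple{b})\in C_0$ and $d(\tuple{c})\in C_1$.

Let $g=f(x_i,v_2,\ldots,v_n)$ and $g'=f(y_i,v_2,\ldots,v_n)$ be neighbours in the chain, and let $\alpha$ be arbitrary. Using the $\forall$-canon, write $\alpha=f(\alpha^1,\ldots,\alpha^n)$ with $\alpha^1$ constant. We list $n$ tuples, which lie in $Q$ by (M2). The first is $(z^i,\delta^i,\alpha^1,b_i,c_i)$. For $l\geq2$, the $l$th is
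\[
(z^j,\delta^j,\alpha^l,b_j,b_j)\ \mbox{ if } v_l=x_j,\qquad
(z^j,\delta^j,\alpha^l,c_j,c_j)\ \mbox{ if } v_l=y_j.
\]
Apply $f$ to these. As $g(\tuple{x},\tuple{x})=d(\tuple{x})$, we find that
\[
(z^*,\delta^*,\alpha,g(\tuple{b},\tuple{c}),g'(\tuple{b},\tuple{c}))\in Q.
\]
Hence all the values $g_j(\tuple{b},\tuple{c})$ lie in one class of $\bigcap_\alpha Q^\alpha$. Then $C_0=C_1$, contrary to (M3). Theorem~\ref{thm:zhuk} completes the proof.
\end{proof}

\begin{lemma}
\label{lem:decide}
If $B$ has a canon chain, then it has one in which $m=|Z|$ and the operations $f$ have arity at most $2|Z|^2+1$. Hence the existence of a canon chain is decidable.
\end{lemma}
\begin{proof}
Choose $z_1,\ldots,z_m\in Z$ with $d(z_1(b),\ldots,z_m(b))=b$ for all $b$. Take new variables $x_z,y_z$ for $z\in Z$, and replace $x_i,y_i$ by $x_{z_i},y_{z_i}$ throughout. Then $d$ stays surjective and neighbours stay neighbours.

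For an operation $f$ with $\forall$-canon $u$, choose $\beta_2,\ldots,\beta_n\in Z$ with $f(u,\beta_2(b),\ldots,\beta_n(b))=b$ for all $b$. Identify the coordinates $l\geq 2$ that have the same pair $(v_l,\beta_l)$. This retains the $\forall$-canon and the two minors. What remains is a reachability question in a computable finite graph.
\end{proof}

\subsection{\Pspace-complete Cases}

\begin{proposition}
\label{prop:hard}
If $B$ has no canon chain, then $\QCSP(B)$ is \Pspace-complete.
\end{proposition}
\begin{proof}
Index $\tuple{x}$ and $\tuple{y}$ by $Z$. Let $I$ be the set of triples $(v,v',\beta)$, with $v,v'$ variables and $\beta\in Z$, such that either $v=v'$, or $\{v,v'\}=\{x_z,y_z\}$ for some $z$ and $\beta$ is constant. For $\alpha\in Z$ and operations $g,g'$ in the variables $\tuple{x},\tuple{y}$, let $S^\alpha(g,g')$ say that there is a polymorphism $f$ with coordinate set $I$ such that
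\begin{itemize}
\item placing $v$ at each coordinate $(v,v',\beta)$ gives $g$, and placing $v'$ gives $g'$; and
\item for each $b\in B$, placing $\beta(b)$ at each coordinate $(v,v',\beta)$ gives the value $\alpha(b)$.
\end{itemize}
This is q-definable in $\alpha,g,g'$, and symmetric in $g,g'$. Let $D_0$ be the set of $g$ with $S^\alpha(g,g)$ for all $\alpha$. Let $\approx_\alpha$ be the transitive closure of the restriction of $S^\alpha$ to $D_0$. It is an equivalence relation on $D_0$, and is q-definable as a bounded composition. Taking $f$ to be a projection shows that $x_z,y_z\in D_0$, and that $x_z\approx_\alpha y_z$ for constant $\alpha$.

The parameter $\delta$ will be the table of a polymorphism $d(\tuple{x})$. Let $\Delta(z,d)$ say that $d$ is a polymorphism, that
\[
(*)\qquad d\big((z'(b))_{z'\in Z}\big)=z(b)\quad\mbox{for all } b\in B,
\]
and that $d(\tuple{x})\approx_\alpha d(\tuple{y})$ for all constant $\alpha$. Let $D$ consist of the $g$ with $g\approx_\alpha d(\tuple{x})$ for all constant $\alpha$, and let $Q^\alpha$ be the restriction of $\approx_\alpha$ to $D$. Let $C_0$ and $C_1$ be the classes of $d(\tuple{x})$ and $d(\tuple{y})$ in $\bigcap_\alpha Q^\alpha$. All of these are q-definable.

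Condition (M1) is witnessed by the projection $d=x_z$, and (M2) holds by construction. For (M3), let $z$ be the identity, so that $d$ is surjective by $(*)$. If $C_0=C_1$, then an $S^{\mathrm{id}}$-path joins $d(\tuple{x})$ to $d(\tuple{y})$. Let $f$ witness one of its edges. At each coordinate $(v,v',\beta)$ with $v\neq v'$, the constant value of $\beta$ is a $\forall$-canon of $f$. Changing these coordinates one at a time refines the path to a canon chain, a contradiction.

Our tuple has tables, of some length $N$, where the definition asks for elements. So pass to the set $A:=B^N$, and read $z$, $d$ and $\alpha$ from the first components of elements of $A$, ignoring the surplus entries of $z$. This gives a mighty tuple on $A$. The \QCSP\ over its five relations is \Pspace-hard by Theorem~\ref{thm:zhuk}, and reduces to $\QCSP(B)$ on replacing each variable by $N$ variables.
\end{proof}

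The following form is convenient in applications. A \emph{selector} $\xi$ chooses a coordinate $\xi(f)$ of each surjective polymorphism $f$, in such a way that $\xi(f^\pi)=\pi(\xi(f))$ whenever $f^\pi$ is surjective.

\begin{corollary}
\label{cor:selector}
Let $B$ have a selector $\xi$ such that no polymorphism $f$ has a $\forall$-canon at $\xi(f)$. Then $\QCSP(B)$ is \Pspace-complete.
\end{corollary}
\begin{proof}
Neighbours in a canon chain are surjective minors of some $f$, and they place the same variable at $\xi(f)$. So $\xi$ selects the same variable all along the chain. But it selects some $x_i$ at one end and $y_i$ at the other.
\end{proof}

\section{Clauses of Bounded Width}
\label{sec:width}

Let $\MC_k(B)$ be the restriction of $\MC(B)$ to sentences whose quantifier-free part is a conjunction of clauses, each a disjunction of at most $k$ atoms. Thus $\MC_1(B)$ is $\QCSP(B)$. In general $\MC_k(B)$ is $\QCSP(B^{(k)})$, where $B^{(k)}$ has as its relations all disjunctions $R_1(\tuple{v}_1)\vee\cdots\vee R_k(\tuple{v}_k)$ of relations of $B$ on disjoint variables.

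Let $f$ be an $n$-ary operation. Whenever $R$ is a relation of $B$ and $t_1,\ldots,t_n$ are tuples with $f(t_1,\ldots,t_n)\notin R$, call $\{i:t_i\notin R\}$ a \emph{failure set} of $f$. Directly from the definitions, $f$ is a polymorphism of $B^{(k)}$ iff any $k$ failure sets, not necessarily distinct, have a common element. Call $f$ \emph{$k$-tolerant} if any $k$ failure sets have two common elements; for $k=1$ the notion is from \cite{LLT}. Let $\kappa(B)$ be the least $k\geq1$ for which no surjective operation is $k$-tolerant, or $\infty$ if there is no such $k$.

\begin{theorem}[Threshold]
\label{thm:threshold}
Let $B$ be a finite structure. If $k<\kappa(B)$, then $\MC_k(B)$ is in \Logspace. If $k>\kappa(B)$, then $\MC_k(B)$ and $\MC(B)$ are both \NP-complete or both \Pspace-complete.
\end{theorem}

\noindent In particular, whenever $\QCSP(B)$ is not in \Logspace, clauses of two atoms already have the full complexity of $\MC(B)$. The two halves of the theorem are Propositions~\ref{prop:below} and \ref{prop:above}. For related results on purely existential sentences, see \cite{BJR}.

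\begin{proposition}
\label{prop:below}
If some surjective operation $f$ is $k$-tolerant, then $\MC_k(B)$ is in \Logspace.
\end{proposition}
\begin{proof}
Let $f$ have arity $n$. We claim that a sentence is true provided that each of its subsentences with fewer than $n$ clauses is true. There are finitely many such subsentences up to renaming, so the claim gives a logspace algorithm.

Take a sentence with at least $n$ clauses. By induction, for each $i\leq n$ the existential player has a winning strategy when the $i$th clause is deleted. She runs these $n$ games in parallel. She splits each universal move as $f(a_1,\ldots,a_n)$, passes $a_i$ to the $i$th game, and combines the replies by $f$. If some clause ended up false, the failure sets arising from its atoms would share two indices, so it would be false in two of the games. But it was deleted from at most one.
\end{proof}

\begin{proposition}
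\label{prop:above}
If $k>\kappa(B)$, then $\MC_k(B)$ and $\MC(B)$ are both \NP-complete or both \Pspace-complete.
\end{proposition}
\begin{proof}
Call a coordinate $i$ of $f$ \emph{decisive} if it lies in every failure set, that is, if $t_i\in R$ always implies $f(t_1,\ldots,t_n)\in R$. Let $f$ be a surjective polymorphism of $B^{(k)}$. As $f$ is not $\kappa(B)$-tolerant, some $\kappa(B)$ failure sets meet in exactly one element. As $k>\kappa(B)$, every other failure set contains that element. So $f$ has exactly one decisive coordinate $\xi(f)$. Decisiveness passes to minors, so $\xi$ is a selector for $B^{(k)}$.

If no $f$ has a $\forall$-canon at $\xi(f)$, then both problems are \Pspace-complete by Corollary~\ref{cor:selector}. Suppose instead that $f$ has the $\forall$-canon $u$ at $\xi(f)$. Let $h(a)$ be the set of values taken by $f$ with $a$ at that coordinate. An atom true of $(a_1,\ldots,a_r)$ is true throughout $h(a_1)\times\cdots\times h(a_r)$, and $h(u)=B$. Hence a positive equality-free sentence is true as soon as it is true with all universal variables set to $u$: replace each witness $a$ by any element of $h(a)$. So $\MC(B)$ is in \NP.

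For \NP-hardness of $\MC_k(B)$ we reduce from monotone $1$-in-$3$ satisfiability \cite{Schaefer}. Index $\tuple{x},\tuple{y}$ by $Z$. Our sentence says that for all $z\in Z$ there are polymorphisms of $B^{(k)}$ as follows: one $d$ satisfying $(*)$; for each propositional variable $p$, one $g_p$ with $g_p(\tuple{x},\tuple{x})=d(\tuple{x})$; and for each clause $(p,q,r)$, one $e$ with
\[
g_p=e(\tuple{x},\tuple{y},\tuple{y}),\qquad g_q=e(\tuple{y},\tuple{x},\tuple{y}),\qquad g_r=e(\tuple{y},\tuple{y},\tuple{x}).
\]
Given a solution, use projections, with $g_p=x_z$ for true $p$ and $g_p=y_z$ for false $p$. Conversely, when $z$ is the identity all these polymorphisms are surjective. Declaring $p$ true iff $\xi(g_p)$ is among $\tuple{x}$ makes exactly one variable of each clause true.
\end{proof}

At $k=\kappa(B)$, Theorem~\ref{thm:main} still applies to $B^{(k)}$. A finer classification there would have to classify the \QCSP.

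\begin{proposition}
\label{prop:universal}
Let $k\geq2$, and let $\QCSP(A)$ have both yes- and no-instances. There is a finite $B$ such that $\MC_k(B)$ is logspace equivalent to $\QCSP(A)$.
\end{proposition}
\begin{proof}
Let $B$ have universe $A\times\{0,\ldots,k\}$, and call the two components the \emph{value} and the \emph{tag}. For $1\leq j<k$, let $P_j(w)$ hold iff $w$ has tag $0$ or $j$. For each relation $R$ of $A$, let $R'(w,\tuple{v})$ hold iff $w$ has tag $0$, or $w$ has tag $k$ and the values of $\tuple{v}$ lie in $R$. In both kinds of atom, call $w$ the \emph{guard}.

It is optimal to give every existential variable the tag $0$, so clauses with an existential guard may be deleted. Any other clause of at most $k$ atoms can be falsified by a choice of universal tags, unless it has the form
\[
P_1(w)\vee\cdots\vee P_{k-1}(w)\vee R'(w,\tuple{v}).
\]
If all the remaining clauses have this form, it is optimal to give every universal variable the tag $k$. The clause then says just that the values of $\tuple{v}$ lie in $R$. This gives the reductions in both directions.
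\end{proof}

\section{Digraphs with Self-loops}
\label{sec:graphs}

A \emph{graph} is a symmetric digraph, possibly with self-loops. Until Section~\ref{sec:tour} we assume
\begin{itemize}
\item[$(\dag)$] $H$ is a connected graph with a looped vertex $\ell$, and its unlooped vertices induce a bipartite graph.
\end{itemize}
This covers all connected reflexive graphs, and all trees and cycles with at least one self-loop.

Two maps $s,s':H\to H$ are \emph{adjacent} if $E(a,b)$ implies $E(s(a),s'(b))$. They are \emph{homotopic} if a sequence of adjacent maps joins them. All constant maps are homotopic, and a map homotopic to them is \emph{null}. For a polymorphism $f$, let $f_i$ be the endomorphism $x\mapsto f(\ell,\ldots,\ell,x,\ell,\ldots,\ell)$, with $x$ at coordinate $i$. Since the powers of $H$ are connected, other parameters in place of $\ell$ give homotopic maps. Call $f$ \emph{null} if every $f_i$ is null.

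\begin{theorem}[Graphs]
\label{thm:graphs}
Let $H$ satisfy $(\dag)$.
\begin{itemize}
\item[$(i)$] If $H$ has no surjective null polymorphism, then $\QCSP(H)$ is \Pspace-complete.
\item[$(ii)$] If $H$ has one, and has no cycle of length three or four, then $\QCSP(H)$ is in \Logspace.
\end{itemize}
\end{theorem}

\noindent Part $(i)$ is a quantified counterpart of the principle that non-trivial homotopy makes constraint satisfaction hard \cite{LZ,MO}.

\subsection{Graphs without a surjective null polymorphism}

Homotopy is compatible with composition of endomorphisms. So their classes $[e]$ form a finite monoid, in which the null class is a zero, written $0$. If every neighbour of $a$ is a neighbour of some $a'\neq a$, then moving $a$ to $a'$ is an endomorphism adjacent to the identity, called a \emph{fold}. In a graph without folds, an automorphism is adjacent to no other map. The next lemma adapts an argument of Stong \cite{Stong}.

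\begin{lemma}
\label{lem:stong}
Let $\rho$ be a class and $b$ a binary polymorphism with $\rho[b_1]=\rho[b_2]=\rho$. Then $\rho=0$.
\end{lemma}
\begin{proof}
The endomorphisms $e$ with $\rho[e]=\rho$ form a monoid. Choose one whose image $D$ is as small as possible, and pass to a power so that $e\circ e=e$. The graph induced on $D$ has no fold, since composing $e$ with one would shrink the image without changing the class. By minimality again, $e\circ b_1$ and $e\circ b_2$ restrict to automorphisms $a_1$ and $a_2$ of $D$.

Adjacent values of $y$ give adjacent maps $x\mapsto e(b(x,y))$ on $D$. As $H$ is connected, all these maps equal $a_1$. Symmetrically, $e(b(x,y))=a_2(y)$ for $y\in D$. Thus $a_1(x)=a_2(y)$ for all $x,y\in D$, and $D$ is a single vertex. So $\rho=\rho[e]=0$.
\end{proof}

\begin{lemma}
\label{lem:path}
Every vertex $u$ lies in the image of a null endomorphism.
\end{lemma}
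\begin{proof}
Let $u=p_0,\ldots,p_r$ be a shortest path from $u$ to the set of looped vertices. Send $x$ to $p_j$, where $j$ is the smaller of $r$ and the distance from $u$ to $x$. By $(\dag)$, no edge joins two vertices at the same distance $j<r$ from $u$, so this is an endomorphism. It is null because the path folds, one vertex at a time, onto $p_r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:graphs}$(i)$]
Call a class $\rho$ \emph{persistent} if, for every surjective polymorphism $f$, some $\rho[f_i]$ is not $0$. The identity class is persistent by hypothesis, and $0$ is not.

If $f,h^1,\ldots,h^n$ are surjective, then so is $f(h^1(\tuple{x}_1),\ldots,h^n(\tuple{x}_n))$ on disjoint variables, and its coordinate classes are the products $[f_i][h^i_j]$. This has two consequences. The coordinate classes of surjective polymorphisms form a monoid $\Gamma$. Also, if $\rho$ is persistent and $f$ is surjective, then some $\rho[f_i]$ is persistent; otherwise, take each $h^i$ to witness that $\rho[f_i]$ is not.

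Fix a persistent $\rho$ for which $\rho\Gamma$ has as few persistent members as possible. Then $\rho\in\rho'\Gamma$ for every persistent $\rho'\in\rho\Gamma$. Suppose that $f$ is surjective and that $\rho[f_i]$ and $\rho[f_j]$ are persistent, with $i\neq j$. By substituting suitable surjective polymorphisms at $i$ and $j$, we get two coordinates whose classes $\gamma$ satisfy $\rho\gamma=\rho$. Fixing all other coordinates to $\ell$ contradicts Lemma~\ref{lem:stong}. So each surjective $f$ has exactly one coordinate $i=\xi(f)$ with $\rho[f_i]$ persistent.

This $\xi$ is a selector. Indeed, let $f^\pi$ be surjective, let $v:=\xi(f^\pi)$, and suppose $\pi(\xi(f))\neq v$. Identify the coordinates in $\pi^{-1}(v)$ and leave the others distinct. The result is surjective, since $f^\pi$ is a minor of it, and it has two coordinates giving persistent classes. This is impossible.

Finally, suppose that $f$ has a $\forall$-canon $u$ at $\xi(f)$. Substitute at that coordinate a null endomorphism with $u$ in its image. The result is still surjective. The class of this coordinate has become $0$ and the other classes are unchanged, so no coordinate gives a persistent class. This is again impossible, and Corollary~\ref{cor:selector} applies.
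\end{proof}

\subsection{Graphs with a surjective null polymorphism}

Now let $H$ have no cycle of length three or four, and let $f:H^n\to H$ be surjective and null. We lift $f$ to a universal cover, in the manner of \cite{Wrochna}, and extend it there by the Helly argument used for absolute retracts \cite{BDS}.

Regard the bipartite graph $H\times K_2$ as a complex by filling each $4$-cycle with a square. Let $U$ be the graph of its universal cover. A vertex of $U$ is \emph{even} or \emph{odd} according to its image in $K_2=\{0,1\}$. Every $4$-cycle of $H\times K_2$ comes from two adjacent looped vertices of $H$. It follows that each block of $U$ has the form $T\times K_2$ for a reflexive tree $T$, possibly infinite; a bridge is the case where $T$ is one vertex.

\begin{lemma}
\label{lem:lift}
The map $f\times\mathrm{id}$ lifts to a homomorphism $F:H^n\times K_2\to U$.
\end{lemma}
\begin{proof}
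Let $W$ be a closed walk of even length at $(\ell,\ldots,\ell)$. We must show that $f(W)$, read in $H\times K_2$, is contractible. Its free homotopy class is unaffected by changing one vertex of the walk or inserting a backtrack. Append to $W$ a large even number of steps at $(\ell,\ldots,\ell)$. A backtrack can be slid along a walk by changing one vertex at a time, and doing this in one coordinate delays that coordinate by two steps. We may thus turn $W$ into a concatenation of even closed walks, each moving in only one coordinate.

It remains to consider $f_i(w_0),f_i(w_1),\ldots$ for an even closed walk $w_0,w_1,\ldots$ in $H$. For adjacent maps $s,s'$, the sequence $s(w_0),s'(w_1),s(w_2),\ldots$ is a closed walk. Replacing one map by another map adjacent to its partner changes only alternate vertices. Such replacements lead from $(f_i,f_i)$ to the pair of constant maps with value $\ell$, because $f_i$ is null.
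\end{proof}

Swapping the sides of $H\times K_2$ lifts to an involution $\sigma$ of $U$ that exchanges the adjacent vertices $F(\ell,\ldots,\ell;0)$ and $F(\ell,\ldots,\ell;1)$. Let $L$ be the block containing them. By uniqueness of lifts, $\sigma F(\tuple{x};i)=F(\tuple{x};1-i)$, and $\sigma$ acts on $L=T\times K_2$ by swapping the second coordinate. Writing $\partial$ for distance, we therefore have
\[
(\ddag)\qquad \partial(w,\sigma w)=2\,\partial(w,L)+1\quad\mbox{for all } w\in U.
\]

\begin{lemma}
\label{lem:helly}
Take $r\geq0$ and a finite non-empty family of vertices $v_a\in U$ with radii $r_a\geq0$, where $r_a$ has the parity of $v_a$. Suppose that $\partial(v_a,v_b)\leq r_a+r_b$ and $\partial(v_a,L)\leq r_a+r$ for all $a,b$. Then some even vertex $w$ has $\partial(w,L)\leq r$ and $\partial(w,v_a)\leq r_a$ for all $a$.
\end{lemma}
\begin{proof}
Root the tree of blocks at $L$. For each of the balls $(v_a,r_a)$, take the highest block that it meets. Let $M=T\times K_2$ be a deepest one among these, arising from the ball $a_0$. Every other ball meets the ball $a_0$ and is not confined to blocks below $M$, so it meets $M$.

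Within $M$, the condition $\partial(w,v_a)\leq r_a$ becomes $\partial(w,c_a)\leq t_a$, where $c_a$ is the vertex of $M$ nearest to $v_a$, and $t_a\geq0$ has the parity of $c_a$. If $M=L$, the condition $\partial(w,L)\leq r$ is automatic. Otherwise it becomes $\partial(w,c)\leq t$, where $c$ is the vertex of $M$ nearest to $L$. Here $t\geq1$, because the ball $a_0$ avoids $c$ but comes within $r$ of $L$. Round $t$ down to the parity of $c$.

Any two of these centres are at distance at most the sum of their radii. For distinct centres this follows from the hypotheses, since the original geodesics pass through both; by parity it survives the rounding. The corresponding balls in the tree $T$ therefore meet pairwise, and so share a vertex $p$. As $T$ is reflexive and each radius has the parity of its centre, $w=(p,0)$ is as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:graphs}$(ii)$]
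Let $N\geq 2$ bound the distances in the finite image of $F$. Let $Y$ be the graph on $(H^n)^N$ in which two tuples are adjacent if they are adjacent in all but at most one of their $N$ places. Write $\sigma$ also for the swap on $Y\times K_2$.

Define a partial map $G:Y\times K_2\to U$ by $G(\tuple{x},\ldots,\tuple{x};i):=F(\tuple{x};i)$. It preserves parity and commutes with $\sigma$. It does not increase distances, because a walk of length less than $N$ in $Y$ is a walk in $H^n$ in at least one place.

We extend $G$, keeping these three properties. Let $y$ be an even vertex outside its domain, with $\partial(y,\sigma y)=2r+1$. For $a$ in the domain put $v_a:=G(a)$ and $r_a:=\partial(y,a)$. Clearly $\partial(v_a,v_b)\leq r_a+r_b$, and $(\ddag)$ gives
\[
2\,\partial(v_a,L)+1\leq\partial(a,\sigma a)\leq 2r_a+2r+1.
\]
Take $w$ from Lemma~\ref{lem:helly}, and set $G(y):=w$ and $G(\sigma y):=\sigma w$. By $(\ddag)$, the three properties still hold.

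The total map $G$ is a homomorphism commuting with $\sigma$. It thus projects to a homomorphism $Y\to H$, which agrees with $f$ on the diagonal. As an operation of arity $nN$, this is surjective and $1$-tolerant. The result follows from Proposition~\ref{prop:below}.
\end{proof}

\subsection{Reflexive tournaments}
\label{sec:tour}

\begin{theorem}[Tournaments]
Let $H$ be a reflexive tournament. If its initial and final strong components are both single vertices, then $\QCSP(H)$ is in \NL. Otherwise it is \Pspace-complete.
\end{theorem}
\begin{proof}
The first assertion is from \cite{Tournaments}. For the second, after reversing the edges if necessary, let the initial strong component $S$ have more than one vertex. A \emph{module} of $S$ is a set of vertices which each outside vertex either beats entirely or loses to entirely. As $S$ is strongly connected, its maximal proper modules partition it \cite{Gallai}. Let $q:S\to T$ be the quotient map. Then $T$ is a strongly connected reflexive tournament with more than one vertex. In particular, no vertex of $T$ has edges to all vertices, or from all vertices.

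The fibres of a non-constant homomorphism $S\to T$ are proper modules, and there are at most $|T|$ of them. So they are the maximal ones, and the homomorphism is $a\circ q$ for an automorphism $a$ of $T$. For homomorphisms $s,s':S\to T$, write $s\to s'$ if $E(x,y)$ implies $E(s(x),s'(y))$. A constant is not related in either direction to any $a\circ q$. If $a\circ q\to a'\circ q$, then each in-neighbour of $a(t)$ is one of $a'(t)$. By counting, the two have the same in-neighbours, and so by reflexivity and antisymmetry $a=a'$.

Let $f:H^n\to H$ be a surjective polymorphism. Every tuple has an in-neighbour in $S^n$, so every vertex has one in $f(S^n)$. The set $f(S^n)$ is strongly connected, so it lies in $S$, and $q\circ f$ is not constant on $S^n$. Hence, for some coordinate $i$ and some choice of the other arguments in $S$, the map $q\circ f$ is $a\circ q$ as a function of $x_i$. By the previous paragraph and the connectivity of $S^{n-1}$,
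\[
q(f(x_1,\ldots,x_n))=a(q(x_i))\quad\mbox{throughout } S^n.
\]
So $\xi(f):=i$ is a selector.

Now take any vertex $u$, and an in-neighbour $s\in S$ of $u$. Each tuple with $u$ at coordinate $i$ has an in-neighbour in $S^n$ with $s$ at coordinate $i$. If $u$ were a $\forall$-canon of $f$ at $i$, then $a(q(s))$ would have edges to all of $T$. It does not, and Corollary~\ref{cor:selector} applies.
\end{proof}

\section{Further Work}

A direct proof of Proposition~\ref{prop:easy}, from the identities of a canon chain, would give an algebraic proof of Zhuk's dichotomy. We have not determined the complexity of deciding whether a canon chain exists. Nor do we know whether Theorem~\ref{thm:graphs}$(i)$ holds for every connected graph with a self-loop; the bipartiteness in $(\dag)$ is used only in Lemma~\ref{lem:path}.

\end{document}
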